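\documentclass[12pt]{amsart}
\usepackage{amsfonts, amsmath, amsthm}
\usepackage{fullpage}

\newtheorem{Ex}{Example}
\newtheorem{Def}[Ex]{Definition}
\newtheorem{Th}[Ex]{Theorem}
\newtheorem{Le}[Ex]{Lemma}
\newtheorem{Co}[Ex]{Corollary}

\begin{document}
\title[Search probabilities can cross infinitely often]{Over three or more non-uniform letters, the probabilities of finding two patterns with the same bifix indicator can cross infinitely often}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In uniform random data, the probability $P_k$ of finding a pattern among the first $k$ letters is a decreasing function of its bifix indicator. We ask how much of this survives for independent letters with unequal probabilities. On every alphabet of at least three letters, and for a dense set of letter distributions, we construct two anagrams with the same bifix indicator such that $P_k-P'_k$ changes sign infinitely often. The same can be done with strictly ordered indicators. In the other direction, two words with the same indicator have no sign change if the letter probabilities take at most two values. For almost every distribution, the number of their sign changes is bounded by a constant that depends only on the distribution.
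\end{abstract}
\maketitle

\section{Problem statement}

\begin{Def}[Sources and bifices]
A source on the alphabet $\{0,\dots,L-1\}$, $L\ge2$, is a probability vector $\mu$ with positive entries. The sources form an open simplex $\Sigma_L$. For a word $u$, let $\mu(u)$ be the product of the probabilities of its letters and let $u[i]$ be its prefix of length $i$.

For a word $b$ of length $n$, let $I=I(b)$ be the set of all $1\le i\le n$ such that $b[i]$ is also a suffix of $b$. We call these words $b[i]$, including $b$ itself, the bifices of $b$. The bifix indicator $h\in\{0,1\}^{n-1}$ is the indicator vector of $I\setminus\{n\}$.
\end{Def}

Indicators are compared componentwise, and $h<h'$ means $h\le h'$ and $h\ne h'$. A prime always refers to a second word $b'$ and never denotes a derivative. Two words are \emph{anagrams} if each letter occurs equally often in both.

\begin{Def}[Crossings]
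Draw letters independently from $\mu$. Let $p_k$ be the probability that the first occurrence of $b$ ends at the $k$-th letter, and let $P_k=p_1+\dots+p_k$. A crossing of $b$ and $b'$ is a sign change of the sequence $\Delta_k=P_k-P'_k$, $k\ge0$, where zeros are ignored.
\end{Def}

Schreiber \cite{S} proved for the uniform source that $h=h'$ gives $\Delta_k=0$, and that $h<h'$ gives $\Delta_k\ge0$, with strict inequality for large $k$. For other sources it is natural to compare anagrams, since they are equally likely at each fixed position. One might hope that monotonicity still holds for large $k$, or at least that one of the two words eventually stays ahead. Our main result shows that even this fails, and that it fails arbitrarily close to the uniform source.

\begin{Th}\label{main}
Let $L\ge3$, let $U\subseteq\Sigma_L$ be open and nonempty, and let $N\ge1$.
\begin{enumerate}
\item[a)] There are a source $\mu\in U$, anagrams $b,b'$ of length at least $N$ with $h=h'$, and a number $K$ such that any $K$ consecutive terms of $(\Delta_k)$ include a positive and a negative one.
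\item[b)] The same holds with $h<h'$ in place of $h=h'$.
\end{enumerate}
\end{Th}

\begin{Co}\label{residual}
Let $L\ge3$ and let $\varphi:\mathbb N\to\mathbb N$ be any function. For all $\mu$ in a dense $G_\delta$ subset of $\Sigma_L$, there are infinitely many $n$ for which two anagrams of length $n$ with $h=h'$ cross more than $\varphi(n)$ times.
\end{Co}

Two further theorems show that three letters are needed in part a), and that the dense set cannot be replaced by a set of positive measure. They use the following extension of the relation $h\le h'$.

\begin{Def}[Precedence]
Let $b,b'$ have length $n$ and let $h\le h'$. The decisive length $\ell$ is the largest $i\in I(b)$ with $\mu(b[i])\ne\mu(b'[i])$, and $\ell=0$ if there is none. We write $b\preceq b'$ if $\ell=0$ or $\mu(b[\ell])>\mu(b'[\ell])$.
\end{Def}

For the uniform source, $b\preceq b'$ just means $h\le h'$. For any source, $h=h'$ implies $b\preceq b'$ or $b'\preceq b$.

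\begin{Th}\label{two}
Suppose that the entries of $\mu$ take at most two values. If $b\preceq b'$, then $P_k\ge P'_k$ for all $k$. If also $\ell>0$, the inequality is strict for $k\ge 2n-\ell$. In particular, words with the same bifix indicator never cross.
\end{Th}

This covers every biased coin, and also the model of DNA with $\mu_A=\mu_T$ and $\mu_C=\mu_G$.

Call $\mu$ \emph{Diophantine} if there are $\gamma,\kappa>0$ such that
\begin{equation}\label{dio}
\bigl|\log\bigl(\mu(u)/\mu(u')\bigr)\bigr|\ge\gamma m^{-\kappa}
\end{equation}
for all words $u,u'$ of a common length $m$ with $\mu(u)\ne\mu(u')$. Almost every source is Diophantine, by the Borel--Cantelli lemma in the coordinates $\log(\mu_a/\mu_0)$. So is every source with algebraic entries, by Baker's lower bound for nonzero linear forms in logarithms \cite[Theorem 3.1]{Ba}.

\begin{Th}\label{typical}
Let $L\ge3$.
\begin{enumerate}
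\item[a)] For every Diophantine $\mu$ there is an $\ell_0$ such that $b\preceq b'$ and $\ell\ge\ell_0$ imply $P_k\ge P'_k$ for all $k$.
\item[b)] For almost every $\mu$, any two words, of any lengths, cross only finitely often.
\item[c)] For almost every $\mu$ there is a constant $K(\mu)$ such that any two words with the same bifix indicator cross at most $K(\mu)$ times.
\end{enumerate}
\end{Th}

Thus for $L\ge3$ the number of crossings between words with the same indicator is bounded for a typical source in the sense of measure, and unbounded for a typical source in the sense of Baire category.

The uniform case is well understood. Guibas and Odlyzko \cite[Section 7]{GO} showed that no two words of the same length cross; see also \cite{CCM} and \cite[Proposition 2.2]{CMRW}. Bolding and Bunimovich \cite{BB} showed that the first hitting curves $p_k$ and $p'_k$ intersect at most once. In Theorem \ref{main}, $p_k-p'_k$ changes sign infinitely often, because its partial sums do.

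For non-uniform sources, Bonanno, Cristadoro and Lenci \cite{BCL} compared the decay rates of $1-P_k$ and found two binary anagrams whose order depends on the bias. Riis and Paterson \cite{RP} showed that for every biased coin, a word with a longer mean waiting time can win a race run on independent data. Such a pair crosses at least once, so Theorem \ref{two} does not extend to all pairs of words. We know of no earlier example with unboundedly many crossings, and of no earlier general bound on their number for non-uniform sources. We do not settle whether two words with different indicators can cross infinitely often for a biased coin.

Section 2 expresses $\Delta_k$ through the bifices. Section 3 proves Theorem \ref{main} by making the leading exponential terms of $1-P_k$ and $1-P'_k$ agree exactly, so that only oscillating terms remain. In Sections 4 and 5 we show when the decisive bifix outweighs all shorter ones, a strategy familiar from the uniform case.

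\section{Generating functions for the probabilities}

For a word $u$ put
\[
A_u(z)=\sum_{i\in I(u)}\frac{z^{-i}}{\mu(u[i])},
\]
with $A_u=0$ for the empty word. Let $A=A_b$, $B=1+(1-z)A$ and $F=\sum_kp_kz^k$. The next formulas are classical \cite{GO}. We recall the argument.

Consider the event that the first $k$ letters avoid $b$ and the next $n$ letters spell $b$. On this event the first occurrence ends at $k+i$ for some $i\in I$. Dividing the probabilities by $\mu(b)$ gives $1-P_k=\sum_{i\in I}p_{k+i}/\mu(b[i])$. Hence $(1-F)/(1-z)=AF$, and therefore
\begin{equation}\label{gf}
F=\frac1B,\qquad \sum_k(1-P_k)z^k=\frac AB,\qquad
\Delta(z):=\sum_k\Delta_kz^k=(A'-A)FF'=\frac{A'-A}{BB'}.
\end{equation}
For the uniform source and $h<h'$, this shows that the first $k$ with $\Delta_k>0$ is $2n-\max\{i:h_i<h'_i\}$. The value of $k_0$ in \cite{S} should be corrected accordingly.

Put $f_k=p_{n+k}$ for $k\ge0$, so $f_0=\mu(b)$. All $f_k$ are positive, since prepending a letter other than $b_1$ creates no new occurrence. By stationarity, $f_{k-1}-f_k$ is the probability that $b$ starts at positions $1$ and $k+1$ and at no position in between. In particular $f_k$ is non-increasing. Write
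\[
f_{k-1}-f_k=\mu(b)\,r_k\qquad(k\ge1).
\]
Call $k<n$ a period of $b$ if $n-k\in I$. Then
\begin{equation}\label{rk}
r_k\le\begin{cases}
\mu(b[k])&\text{if $k<n$ is a period,}\\
0&\text{if $k<n$ is not a period,}\\
f_{k-n}&\text{if $k\ge n$.}
\end{cases}
\end{equation}
For the last line, note that the $k$ letters after the first copy are independent of that copy, and must contain $b$ at their end and nowhere else.

\begin{Def}
For $C>1$, the word $b$ is $C$-steady if $f_k\le Cf_{k+n}$ for all $k\ge0$.
\end{Def}

\begin{Le}\label{steady}
If $\sum_{k<n}r_k+n\mu(b)\le1-1/C$ and $n\mu(b)\le(C-1)/C^2$, then $b$ is $C$-steady.
\end{Le}

\begin{proof}
By \eqref{rk} and the first assumption, $f_{2n-1}\ge f_0/C$. This gives the claim for $k<n$. For $k\ge n$, \eqref{rk} and induction give
\[
f_k-f_{k+n}\le n\mu(b)f_{k-n}\le Cn\mu(b)f_k\le(1-1/C)f_k.\qedhere
\]
\end{proof}

\begin{Le}\label{dominate}
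Let $b\preceq b'$ with $\ell>0$. For $i\in I(b)$ put $c_i=1/\mu(b'[i])-1/\mu(b[i])$, and let $J=\{j\in I(b):c_j<0\}$. Suppose that $J$ is empty, or that one of the two words is $C$-steady and $C\sum_{j\in J}|c_j|<c_\ell$. Then $\Delta_k\ge0$ for all $k$, and $\Delta_k>0$ for $k\ge2n-\ell$.
\end{Le}

\begin{proof}
We have $c_\ell>0$, and all $j\in J$ are smaller than $\ell$. The additional bifices of $b'$ contribute positive terms to $A'-A$. So the coefficient of $z^k$ in $(A'-A)F$ is at least
\[
c_\ell\, p_{k+\ell}-\sum_{j\in J}|c_j|\,p_{k+j}.
\]
If $b$ is $C$-steady, then $p_{k+j}\le Cp_{k+\ell}$ for $j\in J$. In that case, and also if $J$ is empty, the coefficient is nonnegative, and it is positive for $k\ge n-\ell$. Now multiply by $F'$ and use \eqref{gf}. If the steady word is $b'$, exchange the roles of $F$ and $F'$.
\end{proof}

\section{Words with infinitely many crossings}

From now on $\theta=\max_a\mu_a$.

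\begin{Le}\label{root}
Suppose that $n\ge2$, $1\in I$ and $\mu(b)<\theta(1-\theta)^{n-1}$. Then $B$ has exactly one positive zero $\rho$. This zero is simple, and $1<\rho<n/(n-1)$.
\end{Le}

\begin{proof}
With $t=1/z$ we have $B=1-g(t)$, where
\[
g(t)=\sum_{i\in I}\frac{(1-t)t^{i-1}}{\mu(b[i])}.
\]
For $0<t<1-\theta$, the term with $i=1$ exceeds $1$. For $1-\theta\le t\le1-1/n$, the term with $i=n$ is increasing, so it is at least $\theta(1-\theta)^{n-1}/\mu(b)>1$. For $t>1-1/n$ every term has negative derivative, and $g(1)=0$.
\end{proof}

\begin{Le}\label{osc}
Suppose that $b$ and $b'$ satisfy the assumptions of Lemma \ref{root}, and that $A\ne A'$. If $A-A'$ vanishes at least to second order at the positive zero $\rho$ of $B$, then there is a $K$ such that any $K$ consecutive terms of $(\Delta_k)$ take both signs.
\end{Le}

\begin{proof}
Since $A(\rho)=A'(\rho)$, the number $\rho$ is also the positive zero of $B'$. Thus the only positive zero of $BB'$ is a double zero at $\rho$, and it cancels in \eqref{gf}. So the nonzero rational function $\Delta(z)$ has no pole in $[0,\infty)$. As $z\to\infty$ we have $B\to1-1/\mu(b[1])\ne0$, likewise for $B'$, and $A'-A\to0$. Hence $\Delta=V/W$ with real polynomials such that $\deg V<\deg W$ and $W>0$ on $[0,\infty)$.

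By P\'olya's theorem \cite[Theorem 56]{HLP}, if a polynomial is positive on $[0,\infty)$, then its product with a large power of $1+z$ has only positive coefficients. Multiplying $V$ and $W$ by such a power, we may assume that $W=\sum_{i=0}^dw_iz^i$ with all $w_i>0$. Then
\[
\sum_{i=0}^dw_i\Delta_{k-i}=0\qquad\text{for all }k\ge d.
\]
So $d+1$ consecutive terms either take both signs or all vanish. In the second case the recursion, run in both directions, would give $\Delta=0$.
\end{proof}

The following instance can be checked by hand. It has rational probabilities, although its words are not anagrams.

\begin{Ex}
{\normalfont
Let $L=5$, $b=0102010$ and $b'=1310131$, so that $I=I'=\{1,3,7\}$. Put
\[
\rho=\frac{129806}{129805},\qquad
(\mu_0,\mu_1,\mu_2,\mu_3)=\frac1\rho\Bigl(\frac16,\ \frac14,\ \frac{20736}{129655},\ \frac{16}{147}\Bigr),
\]
and give the remaining probability, about $0.31$, to the letter $4$. With $s=\rho/z$,
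\[
A=6s+144s^3+129655s^7,\qquad A'=4s+147s^3+129654s^7 .
\]
Thus $A(\rho)=129805$, so $B(\rho)=0$, and $A-A'=s(s^2-1)^2(s^2+2)$. Both words satisfy the assumptions of Lemma \ref{root}. By Lemma \ref{osc} they cross infinitely often.
}
\end{Ex}

To obtain anagrams, three letters and density, we add one bifix at a time. In the next lemma $1^M$ and $2^M$ denote runs of the letters $1$ and $2$.

\begin{Le}\label{wrap}
Let $u$ contain a letter other than $2$, let $w$ be any word, and let $M>|u|+|w|$. Then the bifices of $x=u\,2^Mw\,1^Mu$ are $x$ and the bifices of $u$.
\end{Le}

\begin{proof}
We must exclude bifices of length $j$ with $|u|<j<|x|$. If $j\le|u|+M$, the prefix is $u\,2^{j-|u|}$ and the suffix is $1^{j-|u|}u$. These contain the letter $2$ a different number of times.

If $j>|u|+M$, then $u\,2^M$ would occur in $x$ at a position other than the first. Every occurrence of $u\,2^M$ marks the start of a maximal run of at least $M$ letters $2$, directly after the last letter of $u$ that is not $2$. But $x$ has only one such run.
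\end{proof}

Let $u,u'$ have equal length, each containing a letter other than $2$, and let $\omega\in\mathbb Z^L$ have sum zero. We can choose words $w,w'$ of equal length such that the vectors of letter counts of $uwu$ and $u'w'u'$ differ by $\omega$. Keep $w,w'$ fixed. For large $M$ we say that
\[
x=u\,2^Mw\,1^Mu,\qquad x'=u'\,2^Mw'\,1^Mu'
\]
arise by \emph{wrapping $(u,u')$ with $\omega$}. By Lemma \ref{wrap},
\begin{equation}\label{wrapped}
A_x-A_{x'}=A_u-A_{u'}+z^{-|x|}\Bigl(\frac1{\mu(x)}-\frac1{\mu(x')}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
After relabelling the letters and shrinking $U$, we may assume that $\mu_0$ is strictly the largest entry of every $\mu\in U$. Start with $(u,u')=(0,1)$ for part a), and with $(u,u')=(010,000)$ for part b). The function $S_0=A_u(1)-A_{u'}(1)$ is
\[
\frac1{\mu_0}-\frac1{\mu_1}\qquad\text{or}\qquad
\frac1{\mu_0^2}\Bigl(\frac1{\mu_1}-\frac1{\mu_0}-1\Bigr),
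\]
respectively. Shrinking $U$ again, we may assume that it has a constant sign $\varepsilon=\pm1$ on $U$.

Fix $\tau_3,\dots,\tau_{L-1}>0$ so that the family of sources
\[
\mu(\xi,\sigma)\ \text{ proportional to }\ (e^\xi,e^{\sigma\xi},1,\tau_3,\dots,\tau_{L-1})
\]
meets $U$. On $U$ we have $\xi>0$. For a rational number $\sigma_*=s/q$ with $q>0$, put $\omega(\sigma_*)=(s,-q,q-s,0,\dots,0)$. If the letter counts of $x$ and $x'$ differ by $\omega(\sigma_*)$, then
\begin{equation}\label{ray}
\frac1{\mu(x)}-\frac1{\mu(x')}=\frac{e^{q\xi(\sigma-\sigma_*)}-1}{\mu(x')}.
\end{equation}

Choose a rational $\sigma_1$ such that the line $\sigma=\sigma_1$ meets $U$. On this line $\mu_1\mu_2$ is positive and analytic in $\xi$, and it tends to $0$ as $\xi\to\infty$. So it is not constant on any interval. Hence there are a number $\Lambda$ and a segment of the line inside $U$, with end points $\xi_-$ and $\xi_+$ in some order, such that
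\[
\frac1{\mu_1\mu_2}<\Lambda\ \text{ at }(\xi_-,\sigma_1),\qquad
\frac1{\mu_1\mu_2}>\Lambda\ \text{ at }(\xi_+,\sigma_1).
\]
Note that $\Lambda>1$.

\emph{First wrapping.} Wrap $(u,u')$ with $\omega(\sigma_1)$ to get $(v,v')$. Put $E_1=A_v-A_{v'}$ and $S_1=E_1(1)$. Evaluate $S_1$ at the two points $(\xi_\pm,\sigma)$, where $\sigma=\sigma_1-\varepsilon\Lambda^{-M}$. By \eqref{wrapped} and \eqref{ray}, $S_1-S_0$ has sign $-\varepsilon$ there, and its absolute value is within constant factors of $(\Lambda\mu_1\mu_2)^{-M}$. As $M\to\infty$, this tends to $0$ at $\xi_-$ and to $\infty$ at $\xi_+$. So for large $M$, the function $S_1$ has opposite signs at the two points.

Fix such an $M$. By continuity there are a rational $\sigma_2$ and a $\delta>0$ for which the closed rectangle
\[
R=\{(\xi,\sigma):\xi\text{ lies between }\xi_-\text{ and }\xi_+,\ |\sigma-\sigma_2|\le\delta\}
\]
lies in $U$, and $S_1$ has strictly opposite signs on the sides $\xi=\xi_-$ and $\xi=\xi_+$.

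\emph{Second wrapping.} Wrap $(v,v')$ with $\omega(\sigma_2)$ to get words $(x,x')$ of length $m$. Put $E=A_x-A_{x'}$ and
\[
G(\mu,z)=E+\frac zm\,\partial_zE=E_1+\frac zm\,\partial_zE_1,\qquad H(\mu,z)=\mu(x')E .
\]
The two expressions for $G$ agree because $E-E_1$ is a multiple of $z^{-m}$. At a common zero of $G$ and $H$ with $z>0$, both $E$ and $\partial_zE$ vanish.

Let $q$ be the denominator used in $\omega(\sigma_2)$. As $m\to\infty$, we have uniformly on $R$
\[
G(\mu,1)\to S_1,\qquad H(\mu,1)\to e^{q\xi(\sigma-\sigma_2)}-1 .
\]
Fix $m$ so large that $G(\mu,1)$ has strictly opposite signs on the sides $\xi=\xi_\pm$, and $H(\mu,1)$ has strictly opposite signs on the sides $\sigma=\sigma_2\pm\delta$.

\emph{Third wrapping.} Wrap $(x,x')$ with $\omega=0$ to get anagrams $(b,b')$ of length $n$, and again call the run length $M$. Then $A-A'=E$, whatever $M$ is. Both words have a bifix of length $1$. Moreover $n-2M$ is constant, and
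\[
\mu(b)=\mu(b')\le(\mu_1\mu_2)^M\le4^{-M}(1-\theta)^{2M}.
\]
So for large $M$, Lemma \ref{root} applies to both words throughout $R$. The simple zero $\rho(\mu)$ of $B$ is continuous in $\mu$, and it tends to $1$ uniformly as $M\to\infty$. Therefore, for large $M$, the functions $G(\mu,\rho(\mu))$ and $H(\mu,\rho(\mu))$ have the same signs on the respective sides as before. We also take $M$ large enough that $n\ge N$.

The Poincar\'e--Miranda theorem \cite{K} says that two continuous functions on a rectangle with these boundary signs have a common zero. At this source, $A-A'$ vanishes at least to second order at $\rho$.

In case a) we have $I=I'=\{1,|v|,m,n\}$, and the coefficients of $z^{-1}$ in $A$ and $A'$ differ. In case b) we have $I=\{1,3,|v|,m,n\}$ and $I'=I\cup\{2\}$. In both cases $A\ne A'$, and Lemma \ref{osc} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{residual}]
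Let $O_N$ be the set of sources for which two anagrams of some length $n\ge N$ with $h=h'$ cross more than $\varphi(n)$ times. It is open because each $\Delta_k$ is a polynomial in $\mu$, and it is dense by Theorem \ref{main}. Apply Baire's theorem to $\bigcap_NO_N$.
\end{proof}

\section{Sources with two letter probabilities}

We use the following observation. If $i_0>\dots>i_t$ belong to $I(b)$, then
\begin{equation}\label{blocks}
b[i_0]=v_1\cdots v_t\,b[i_t],\quad\text{where each $v_s$ contains every letter of $b[i_t]$.}
\end{equation}
Indeed, $b[i_{s-1}]=v_s\,b[i_s]$ has period $|v_s|$, so all its letters occur in $v_s$.

\begin{proof}[Proof of Theorem \ref{two}]
If $\ell=0$, then $A'-A$ has nonnegative coefficients and \eqref{gf} gives the claim. So let $\ell>0$. Then $\mu$ takes two values $\alpha<\beta$, with $\alpha+\beta\le1$ and hence $\alpha\beta\le1/4$. Call a letter rare if it has probability $\alpha$, and common otherwise. Let $\nu$ count the rare letters of a word, and put $\eta=\beta/\alpha$.

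Write $u=b[\ell]$ and $u'=b'[\ell]$, so that $\nu(u')\ge\nu(u)+1$. We check the assumptions of Lemma \ref{dominate} with $C=4$. We may assume that $J$ is not empty.

Let $j\in J$ be the $t$-th largest element of $I(b)$ below $\ell$, and put $q=\nu(b[j])-\nu(b'[j])\ge1$. Then $b[j]$ contains a rare letter and $b'[j]$ contains a common one. Write $u=v\,b[j]$ and $u'=v'b'[j]$. Since $I(b)\subseteq I(b')$, we can apply \eqref{blocks} to both words. It gives $\nu(v)\ge t$ and $\nu(v')\le|v|-t$. Consequently
\[
q\le\nu(v')-\nu(v)-1\le|v|-\nu(v)-t-1 .
\]
So $v$ has at least $t$ rare letters and at least $q+t+1$ common letters, and $\mu(v)\le\alpha^t\beta^{q+t+1}$. Now
\[
c_\ell\ge\frac{\eta-1}{\mu(u)},\qquad
|c_j|=\frac{1-\eta^{-q}}{\mu(b[j])}\le\frac{q(1-\eta^{-1})\mu(v)}{\mu(u)} .
\]
Since $q\alpha\beta^q\le q(1-\beta)\beta^q\le(q/(q+1))^{q+1}<1/2$, we obtain
\[
\frac{|c_j|}{c_\ell}\le\frac{q\,\mu(v)}{\eta}\le q\alpha\beta^q(\alpha\beta)^t<\frac12\,4^{-t}.
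\]
Summing over $t$ gives $\sum_{j\in J}|c_j|\le c_\ell/6$.

It remains to show that $b'$ is $4$-steady. It has at least $\nu(u)+1\ge3$ rare letters. It also has at least two common letters, one in $v'$ and one in $b'[j]$. Thus $n\ge5$. Using $(1-\beta)\beta^i\le1/(2i+2)$ for $i\ge1$, we get
\[
n\mu(b')\le\alpha\cdot\alpha\beta\cdot n\alpha\beta^{n-4}\le\frac18\cdot\frac n{2(n-3)}\le\frac5{32}<\frac3{16}.
\]
To bound $\sum_{k<n}r'_k$ by \eqref{rk}, we sort the periods $k$ of $b'$ according to the bifix $b'[n-k]$. Recall that $b'[k]$ contains every letter of $b'$.
\begin{itemize}
\item Suppose that the bifix contains both kinds of letters. If $k$ is the $t$-th smallest period, then \eqref{blocks} gives $\mu(b'[k])\le4^{-t}$. These periods contribute at most $1/3$.
\item Suppose that it has only common letters. Then $b'[k]$ contains all rare letters of $b'$ and at least one common letter. These periods contribute at most $\alpha^3\beta/(1-\beta)\le1/8$.
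\item Suppose that it has only rare letters. Then $b'[k]$ contains all common letters of $b'$ and at least one rare letter. These periods contribute at most $\beta^2\alpha/(1-\alpha)\le1/4$.
\end{itemize}
All bifices begin with the same letter, so at most one of the last two cases occurs. Hence $\sum_{k<n}r'_k+n\mu(b')\le7/12+5/32<3/4$, and Lemma \ref{steady} applies.
\end{proof}

\section{Typical sources}

\begin{Le}\label{long}
Let $C=2/(1-\theta)$. There is an $n_0=n_0(\mu)$ such that every word of length $n\ge n_0$ is $C$-steady and satisfies
\[
1\le f_{k-1}/f_k\le1+C\theta^{\min(k,n)}\qquad(k\ge1).
\]
\end{Le}

\begin{proof}
By the theorem of Fine and Wilf \cite{FW}, every period $k\le n/2$ is a multiple of the least period $g$. If such a $k$ exceeds $g$, then occurrences at positions $1$ and $k+1$ force an occurrence at $g+1$, so $r_k=0$. Therefore $\sum_{k<n}r_k\le\theta+n\theta^{n/2}$. Also $n\mu(b)\le n\theta^n$, so Lemma \ref{steady} applies for large $n$.

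For $k<n$, \eqref{rk} gives $f_{k-1}-f_k\le\theta^kf_0\le C\theta^kf_k$. For $k\ge n$ it gives $f_{k-1}-f_k\le\theta^nf_{k-n}\le C\theta^nf_k$.
\end{proof}

\begin{Le}\label{generic}
Let $L\ge3$ and let $b,b'$ be any two words. Either $A=A'$ for all sources, or for almost every source we have $A(1)\ne A'(1)$ and the words cross only finitely often.
\end{Le}

\begin{proof}
Cancel the leading terms of $A$ and $A'$ for as long as the corresponding bifices are anagrams. If nothing is left, then $A=A'$ for all sources. Otherwise $A-A'=A_u-A_{u'}$, where $u$ and $u'$ are not anagrams and one of them may be empty. By symmetry we may assume that a letter $a$ occurs more often in $u$ than in $u'$.

Let $\mu_a\to0$, with the other letters equally likely. Comparing powers of $\mu_a$ shows that
\begin{equation}\label{blow}
A(z)-A'(z)\to\infty\quad\text{uniformly on compact subsets of }(0,\infty).
\end{equation}
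In particular the rational function $\mu\mapsto A(1)-A'(1)$ is not identically zero, so it vanishes only on a null set.

Consider the Markov chain that records the longest prefix of $b$ matched by the end of the data, and is killed when $b$ occurs. Its matrix on the states $0,\dots,n-1$ is primitive. Indeed, every state can be reached from $0$. A letter different from both $b_1$ and $b_n$ gives a loop at $0$, and $n$ copies of this letter lead from any state to $0$.

By the Perron--Frobenius theorem, $1-P_k$ is asymptotic to a positive multiple of $\rho^{-k}$, where $1/\rho$ is a simple eigenvalue. Hence $\rho$ is analytic on $\Sigma_L$. It is a pole of $A/B$ by \eqref{gf}, so $B(\rho)=0$. Also $1<\rho\le1/\mu_c$ for any letter $c\ne b_1$, because a run of $c$ avoids $b$. Choosing $c\ne a$ as well, we see that $\rho$ stays bounded in the limit \eqref{blow}.

If $\rho=\rho'$ held on all of $\Sigma_L$, then $A(\rho)=A'(\rho)$ would hold there, contradicting \eqref{blow}. By analyticity, $\rho\ne\rho'$ almost everywhere. For such sources $\Delta_k$ has constant sign for large $k$.
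\end{proof}

\begin{proof}[Proof of Theorem \ref{typical}]
All constants in this proof depend only on $\mu$. Let $C$ and $n_0$ be as in Lemma \ref{long}.

a) Use the notation of Lemma \ref{dominate}, and put $\lambda(i)=\log(\mu(b[i])/\mu(b'[i]))$. Let $j\in J$. Then $m=\ell-j$ is a period of both $b[\ell]$ and $b'[\ell]$. Writing $\ell=qm+s$ with $0\le s<m$, we have
\[
\lambda(\ell)=q\lambda(m)+\lambda(s)>0,\qquad \lambda(j)=(q-1)\lambda(m)+\lambda(s)<0 .
\]
Thus $\lambda(m)>0$ and $(q-1)\lambda(m)<-\lambda(s)=O(m)$. By \eqref{dio}, $q=O(m^{\kappa+1})$. It follows that $m\ge\gamma_1\ell^{1/(\kappa+2)}$ for some $\gamma_1>0$.

Now $|c_j|\le1/\mu(b[j])\le\theta^m/\mu(b[\ell])$, while $c_\ell\ge\gamma\ell^{-\kappa}/\mu(b[\ell])$ by \eqref{dio}. Hence
\[
\frac1{c_\ell}\sum_{j\in J}|c_j|\le\frac{\ell^\kappa\,\theta^{\gamma_1\ell^{1/(\kappa+2)}}}{\gamma(1-\theta)} .
\]
Choose $\ell_0\ge n_0$ so that the right side is less than $1/C$ for all $\ell\ge\ell_0$. Then Lemma \ref{dominate} applies.

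b) There are countably many pairs of words, so this follows from Lemma \ref{generic}.

c) Take a Diophantine $\mu$ outside all the null sets of Lemma \ref{generic}, and let $h=h'$. If $\ell=0$ or $\ell\ge\ell_0$, there is no crossing. Otherwise
\[
A'-A=A_{b'[\ell]}-A_{b[\ell]}=\sum_{1\le i<\ell_0}c_iz^{-i}
\]
belongs to a finite set of Laurent polynomials, none of which vanishes at $1$. Here $c_i=0$ for $i\notin I$. So there are constants $\delta,D>0$ such that $\sum|c_i|\le D$ and, after exchanging the words if necessary, $\sum c_i\ge2\delta$.

Put $g_k=\sum_ic_if_{k-\ell_0+i}$, where $f$ is zero at negative indices. By \eqref{gf}, the sequence $(\Delta_k)$ is a shift of $\sum_{i=0}^kg_if'_{k-i}$, padded with zeros. We always have $|g_k|\le Df_0$.

By Lemma \ref{long} there is a $K_1\ge n_0$ such that, for $n,k\ge K_1$, all the ratios $f_{k-\ell_0+i}/f_k$ lie in $[1,1+\delta/D]$. For these $n$ and $k$ we have $g_k\ge\delta f_k$. Choose an integer $K_2>K_1(1+DC^2/\delta)$. For $n,k\ge K_2$, steadiness and monotonicity of $f$ and $f'$ give
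\[
\sum_{i=0}^kg_if'_{k-i}\ \ge\ -K_1\cdot Df_0\cdot Cf'_k+(K_2-K_1)\cdot\frac{\delta f_0}C\cdot f'_k\ >\ 0 .
\]
Thus words of length $n\ge K_2$ cross at most $K_2$ times. Only finitely many shorter pairs remain, and each of them crosses finitely often by Lemma \ref{generic}.
\end{proof}

\section{Summary of notation}

The table lists the symbols that are used in more than one section.

\begin{center}
\begin{tabular}{|c|l|}\hline
$\mu$, $\theta$ & the source and its largest entry\\ \hline
$b[i]$ & prefix of length $i$ of the pattern $b$, which has length $n$\\ \hline
$I$, $h$ & lengths of the bifices (including $n$), bifix indicator\\ \hline
$p_k$, $P_k$ & probability that the search ends at, or by, the $k$-th letter\\ \hline
$\Delta_k$ & $P_k-P'_k$\\ \hline
$f_k$, $r_k$ & $p_{n+k}$ and $(f_{k-1}-f_k)/\mu(b)$\\ \hline
$A$, $B$, $F$ & $\sum_{i\in I}z^{-i}/\mu(b[i])$, \ $1+(1-z)A$, \ $1/B$\\ \hline
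$\rho$ & the positive zero of $B$ that governs the decay of $1-P_k$\\ \hline
$\ell$, $\preceq$ & decisive length, precedence\\ \hline
$c_i$, $J$ & $1/\mu(b'[i])-1/\mu(b[i])$, and the lengths at which it is negative\\ \hline
\end{tabular}
\end{center}

\end{document}
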